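# A Sharp Bound on the Collinear Scaling Tolerated by Conic Model BFGS Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

A conic model is a convex quadratic composed with a collinear scaling. We ask whether Sheng's conic model algorithms, which include the BFGS method, minimize every convex $C^2$ function composed with a collinear scaling. Assume that the initial level set is compact, and let $\gamma$ be the ratio of the largest to the smallest value of the denominator of the scaling on this set. Let $[\rho_1,\rho_2]$ be the region allowed for the factor in the quasi-Newton equation. For exact line searches and $\rho_2\le2$, convergence is guaranteed in all dimensions if and only if $\gamma$ does not exceed an explicit number $\gamma^*(\rho_2/\rho_1)$. For the BFGS method this number is $1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots$. The sufficient condition holds for every region and, with a smaller bound, for strong Wolfe line searches.

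*AMS Subject Classifications:* 65K05, 90C53, 90C32

*Key words:* Conic model, collinear scaling, BFGS method, global convergence, fractional programming.

**Eine scharfe Schranke für kollineare Skalierungen bei konischen BFGS-Verfahren.** Wir betrachten kollinear skalierte konvexe $C^2$-Funktionen mit kompakter Niveaumenge. Für exakte Schrittweiten und $\rho_2\le2$ bestimmen wir die größte Verzerrung, bei der Shengs Verfahren in jeder Dimension global konvergieren.

## 1. Introduction

We study the problem

$$\text{minimize}\quad f(x)=h\Big(\frac{x}{m(x)}\Big),\qquad m(x)=1-a^Tx>0,\tag{1.1}$$

where $h$ is convex and of class $C^2$. The change of variables is a collinear scaling in the sense of Davidon [4], and a quadratic $h$ gives a conic function. A function has the form (1.1) exactly when $mf$ is convex. Thus (1.1) is also the problem of minimizing the ratio of a convex function to a positive affine one.

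Sheng [11] derived three algorithms from a conic model. They use the BFGS formula with the equation $B_{k+1}s_k=\alpha_ky_k$. The factor $\alpha_k$ is computed from function values, and it is reset to 1 when it leaves a region $[\rho_1,\rho_2]$. One of his two factors had been proposed by Yuan [14]. Sheng proved local superlinear convergence and left the choice of the region open. The convergence theorems of Sorensen [12] and Ariyawansa [1] for collinear scaling algorithms are also local. Since the models belong to the class (1.1), it is natural to ask whether Sheng's algorithms minimize the whole class, and how the answer depends on the region.

For $a=0$, convergence of the BFGS method is Powell's theorem [8]; see also [2]. Its proof rests on the boundedness of $\|y_k\|^2/s_k^Ty_k$, and no such bound is available for $a\ne0$, however small $a$ is. Indeed, along a segment on which $f$ is constant the gradient is proportional to $1/m$, so one can have $s^Ty=0$ and $y\ne0$. For general nonconvex functions the BFGS method can fail [3], [5], [7]. With exact line searches there are positive results for two variables [9] and for iterates that are assumed to converge [10]. We know of no published result that says how strong a collinear scaling is admissible.

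We measure the scaling by its *distortion*

$$\gamma=\max_{\mathcal L}m\big/\min_{\mathcal L}m,\qquad \mathcal L=\{x:f(x)\le f(x_0)\},\tag{1.2}$$

where $\mathcal L$ is assumed compact. For $\gamma,R\ge1$ put

$$J(\gamma,R)=\max_{1\le\bar u\le\gamma}\Big(\int_1^{\bar u}u^2du+R\int_{\bar u}^\gamma u^2du\Big)\Big(\int_1^{\bar u}\frac{du}{u^2}+\frac1R\int_{\bar u}^\gamma\frac{du}{u^2}\Big),\tag{1.3}$$

and let $\gamma^*(R)$ be the solution of $J(\gamma,R)=(1+\gamma)^2$. With exact line searches, we prove that the algorithms converge whenever $\gamma\le\gamma^*(\rho_2/\rho_1)$. We also prove that for $\rho_2\le2$ no larger bound is valid in all dimensions.

Section 2 describes the iteration and gives two matrix identities. Section 3 proves convergence, also for inexact line searches, and Section 4 proves sharpness. Section 5 lists the bounds for the regions tested in [11], and Section 6 contains some remarks.

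We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $f_k,g_k,m_k$ for $f(x_k),f'(x_k),m(x_k)$. The letters $K$ and $c$ denote positive constants which may change from line to line.

## 2. The Algorithms and Two Identities

**Basic Assumption:** The set $D\subset\mathbb R^n$ is open and convex, and $m$ is an affine function with gradient $b$ which is positive on $D$. Moreover $f\in C^2(D)$, the function $\Phi=mf$ is convex, and $\mathcal L=\{x\in D:f(x)\le f(x_0)\}$ is compact.

The level sets of $f$ are then convex. The vector $m(x)f'(x)$ is the gradient at $x$ of the convex function $\Phi-f(x)m$, which vanishes at $x$. Hence every stationary point of $f$ is a minimizer.

Starting from a symmetric positive definite $H_0$, we consider

$$x_{k+1}=x_k+s_k,\qquad s_k=-\lambda_kH_kg_k,\qquad y_k=g_{k+1}-g_k,\tag{2.1}$$

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{\alpha_ks_k^Ty_k},\tag{2.2}$$

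with $\lambda_k>0$ and $0<\rho_1\le\alpha_k\le\rho_2$. A positive predicted step factor, as used in [11], is absorbed in $\lambda_k$. We suppose that $g_k\ne0$ for all $k$, and put $\Delta_k=-g_k^Ts_k$.

Either all line searches are exact, in which case we put $c_2=0$, or they satisfy the strong Wolfe conditions

$$f_k-f_{k+1}\ge c_1\Delta_k,\qquad |g_{k+1}^Ts_k|\le c_2\Delta_k,\qquad 0<c_1<c_2<1.\tag{2.3}$$

With exact line searches, Algorithms 3.1–3.3 of [11] coincide. They have $\rho_1\le1\le\rho_2$ and use

$$\alpha_k=\frac{2(f_k-f_{k+1})}{\Delta_k}\ \text{ if this number lies in }[\rho_1,\rho_2],\qquad\alpha_k=1\ \text{ otherwise}.\tag{2.4}$$

The choice $\rho_1=\rho_2=1$ is the BFGS method.

Let $B_k=H_k^{-1}$ and

$$\delta_k=g_k^TH_kg_k,\qquad d_k=\frac{s_k}{\Delta_k}=-\frac{H_kg_k}{\delta_k},\qquad\sigma_k=y_k^Td_k,\qquad\beta_k=\frac{\alpha_k}{\sigma_k}.$$

Since $|\sigma_k-1|\le c_2$, all $\beta_k$ lie in an interval $[\beta,R\beta]$ with $\beta>0$ and

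$$R=\frac{\rho_2}{\rho_1}\cdot\frac{1+c_2}{1-c_2}.\tag{2.5}$$

The matrices

$$\hat B_k=B_k-g_kg_k^T/\delta_k,\qquad \hat H_k=H_k-\delta_kd_kd_k^T$$

are positive semidefinite, and $\hat B_kd_k=0$, $\hat H_kg_k=0$.

**Lemma 2.1.** *Any sequences that satisfy (2.1) and (2.2) with $s_k^Ty_k>0$ obey*

$$\hat B_{k+1}=\hat B_k+\frac{\beta_k}{\Delta_k}y_ky_k^T-\frac{g_{k+1}g_{k+1}^T}{\delta_{k+1}},\tag{2.6}$$

$$\hat H_{k+1}=\hat H_k+\frac{\Delta_k}{\beta_k}d_kd_k^T-\delta_{k+1}(d_{k+1}-d_k)(d_{k+1}-d_k)^T.\tag{2.7}$$

*If $g_{k+1}^Ts_k=0$, then $\delta_{k+1}=g_{k+1}^TH_kg_{k+1}$ and $d_{k+1}=d_k-H_kg_{k+1}/\delta_{k+1}$.*

*Proof:* Formula (2.6) is the direct form of the update. For (2.7), omit the index $k$ and put $v=\hat Hy=\hat Hg_+$, $\omega=y^Tv/\sigma^2$ and $\tau=\Delta/(\alpha\sigma)$. Then

$$H_+=\hat H-(vd^T+dv^T)/\sigma+(\omega+\tau)dd^T.$$

Since $g_+^Td=\sigma-1$, we find

$$-\delta_+d_+=H_+g_+=v/\sigma+(\tau(\sigma-1)-\omega)d,\qquad\delta_+=\omega+\tau(\sigma-1)^2.$$

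Elimination of $v$ and $\omega$ gives

$$H_+=\hat H+\delta_+(d_+d^T+dd_+^T)+(\sigma^2\tau-\delta_+)dd^T,$$

which is (2.7). The last assertion is the case $\sigma=1$. ∎

**Lemma 2.2.** *The function $\sqrt{J(\gamma,R)}-\gamma$ is strictly increasing in $\gamma$, from $-1$ to $\infty$. Hence $\gamma^*(R)$ is well defined. It is strictly decreasing in $R$, and $\gamma^*(1)=1+\sqrt3+\sqrt{3+2\sqrt3}$.*

*Proof:* Let $U,W$ be the two factors in (1.3). If $\gamma$ grows by $t$ and $\bar u$ is kept, they grow by amounts $U',W'$ with $U'W'>t^2$, by the Cauchy–Schwarz inequality. Therefore

$$\sqrt{(U+U')(W+W')}\ge\sqrt{UW}+\sqrt{U'W'}>\sqrt{UW}+t.$$

For $1<\bar u<\gamma$ the product in (1.3) is strictly increasing in $R\ge1$. Finally $J(\gamma,1)=(\gamma^3-1)(\gamma-1)/(3\gamma)$. With $z=\gamma+1/\gamma$, the equation for $\gamma^*(1)$ becomes $z^2-4z-8=0$. ∎

## 3. Global Convergence Analysis

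Put

$$u_k=1/m_k,\qquad\tilde g_k=m_kg_k,\qquad\eta_k=b^Td_k=(m_{k+1}-m_k)/\Delta_k,$$

$$A_N=\sum_{k<N}\frac{\beta_k(u_{k+1}-u_k)^2}{\Delta_k},\qquad D_N=\sum_{k<N}\frac{(m_{k+1}-m_k)^2}{\beta_k\Delta_k}.$$

We shall reduce (2.6) and (2.7) to two inequalities for these scalars. In Lemmas 3.1, 3.2 and 3.4 we keep the assumptions of Section 2 and suppose that the method fails, that is,

$$f_\infty:=\lim f_k>\min f.\tag{3.1}$$

Then $\|g_k\|$ lies between two positive constants.

**Lemma 3.1.** *We have $\Delta_k\to0$ and*

$$y_k=(u_{k+1}-u_k)\tilde g_{k+1}+O(\sqrt{\Delta_k}).\tag{3.2}$$

*Proof:* Under (2.3) the first assertion is clear. For exact searches it follows from

$$f_{k+1}\le f(x_k+\tau s_k)\le f_k-\tau\Delta_k+K\tau^2,\qquad0\le\tau\le1.$$

The function $\psi(x)=\Phi(x)-\Phi(x_k)-\Phi'(x_k)^T(x-x_k)$ is nonnegative, and

$$\psi(x_{k+1})=m_k\Delta_k-m_{k+1}(f_k-f_{k+1}).$$

Thus $f_k-f_{k+1}$ and $\psi(x_{k+1})$ are both $O(\Delta_k)$. Let $v=\psi'(x_{k+1})$. For a small $\tau>0$ independent of $k$,

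$$0\le\psi(x_{k+1}-\tau v)\le\psi(x_{k+1})-\tau\|v\|^2/2.$$

Hence $\tilde g_{k+1}-\tilde g_k=v+(f_k-f_{k+1})b=O(\sqrt{\Delta_k})$, which gives (3.2). ∎

The next lemma is Powell's trace and determinant argument [8].

**Lemma 3.2.** *We have $A_N/N\to\infty$, and $\sum_{k\le N}1/\delta_k=O(A_N)$.*

*Proof:* Put $S=A_N+N$. By (2.6) and (3.2), both $\operatorname{tr}B_N$ and $\sum_{k\le N}1/\delta_k$ are at most $KS$. Also $\det B_{k+1}/\det B_k=\alpha_k\sigma_k\delta_k/\Delta_k$. The inequality between the arithmetic and geometric means yields

$$(cN/S)^N\le KS^n\prod_{k<N}\Delta_k.$$

Since $\Delta_k\to0$, it follows that $S/N\to\infty$. ∎

The trace of (2.6) compares the terms $u_k^2/\delta_k$ with the terms of $A_N$, but with weights $\|\tilde g_k\|^2$. These weights vary as the iterates move around the level set, and they would spoil the constant. We remove them by a lemma on paths of singular matrices.

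Let $V$ be a Euclidean space. Let $\mathcal X$ be a compact set of pairs $(z,\ell)$ of nonzero vectors of $V$ such that, for any two pairs in $\mathcal X$,

$$\ell^Tz'=0\iff\ell=\ell'.\tag{3.3}$$

An *$\omega$-path* on $[0,T]$ consists of an absolutely continuous positive semidefinite matrix $M(t)$, an integrable real function $\mu(t)$, and piecewise constant pairs $(z(t),\ell(t))\in\mathcal X$ with $\operatorname{dist}(z(t),\ker M(t))\le\omega$. Its *defect* is

$$\varrho=\int_0^T\|M'-\mu\ell\ell^T\|\,dt.$$

**Lemma 3.3.** *Let $\phi$ be a continuous function of $\ell$, and let $c_\pm$ be the maximum over $\mathcal X$ of $\max\{\pm\phi(\ell),0\}/\|\ell\|^2$. For every $\varepsilon>0$ there are $\omega,K>0$ such that every $\omega$-path satisfies*

$$-\int\phi(\ell)\mu\le\varepsilon\int|\mu|+K(\operatorname{tr}M(0)+\varrho)+c_-\operatorname{tr}M(T).\tag{3.4}$$

*Proof:* We use induction on $\dim V$. In dimension one $\mathcal X$ is empty. The main part of the induction step is the following claim.

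*Claim.* For each $\Theta>1$ there are $\omega,K>0$ such that

$$-\int\phi(\ell)\mu\le(c_++1)\operatorname{tr}M(0)+c_-\operatorname{tr}M(T)+K\varrho\tag{3.5}$$

for all $\omega$-paths with $\lambda\le\operatorname{tr}M\le\Theta\lambda$ and $\int|\mu|\le2\Theta^2\lambda$ for some $\lambda>0$.

*Step 1: a limit path.* By scaling we may take $\lambda=1$. If the claim is false, there are paths, indexed by $i$, that violate (3.5) with $\omega=1/i$ and $K=i$. The left side is bounded, so their defects $\varrho_i$ tend to zero. Reparametrize them on $[0,1]$ so that $\mu_i$ and $M_i'$ are uniformly bounded.

Let $\psi$ run through $1$, $\phi$ and the entries of $\ell\ell^T$. Along a subsequence, $M_i$ and $\int_0^t\psi(\ell_i)\mu_i$ converge uniformly to Lipschitz functions $M$ and $F_\psi$. We have $M=M(0)+F_{\ell\ell^T}$, and $F=F_\phi$ satisfies

$$F(0)-F(1)>c_+\operatorname{tr}M(0)+c_-\operatorname{tr}M(1).\tag{3.6}$$

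*Step 2: its derivative.* For a subspace $Z$, let $\mathcal X_Z$ be the set of pairs with $z\in Z$. Call $Z$ *tangent* if some pair in $\mathcal X_Z$ has $\ell\perp Z$. By (3.3), all pairs in $\mathcal X_Z$ then have the same second member $\ell_Z$. We show that for almost every $t$:

$(*)$ Either $(M',F')=0$, or $Z=\ker M(t)$ is tangent and $(M',F')$ is a multiple of $(\ell_Z\ell_Z^T,\phi(\ell_Z))$.

Fix $t\in(0,1)$ at which all $F_\psi$ are differentiable, and let $Z=\ker M(t)$. Then $Z\ne V$. As $t'\to t$ and $i\to\infty$ we have $M(t)z_i(t')\to0$. By compactness, the distance from $(z_i(t'),\ell_i(t'))$ to $\mathcal X_Z$ tends to zero. If $Z$ is tangent, this gives $F_\psi'(t)=\psi(\ell_Z)F_1'(t)$, and $(*)$ holds.

Suppose that $Z$ is not tangent, and let $\Pi$ be the orthogonal projection onto $Z$. On $\mathcal X_Z$ we have $\Pi\ell\ne0$, and by (3.3) the vector $\Pi\ell$ determines $\ell$. So $\ell$ is a continuous function of $\Pi\ell$, and the pairs $(z,\Pi\ell)$ satisfy (3.3) in $Z$.

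For $t'$ near $t$ and large $i$, the matrix $M_i(t')$ is positive definite on $Z^\perp$. Its Schur complement on $Z$ is $\tilde M_i=Y^TM_iY$, where $Yz$ minimizes the quadratic form $M_i$ on $z+Z^\perp$. We have

$$\tilde M_i'=Y^TM_i'Y,\qquad\ker\tilde M_i=\Pi\ker M_i,$$

and $Y$ tends to the inclusion of $Z$ as $t'\to t$ and $i\to\infty$.

Replace each pair by a nearest pair of $\mathcal X_Z$, and project. Then $\tilde M_i$ is an $o(1)$-path in $Z$ on $[t,t']$, with defect $O(\varrho_i)+o(1)(t'-t)$. Apply the induction hypothesis to $\pm\psi$, and let $i\to\infty$. For every $\varepsilon'>0$ we obtain

$$|F_\psi(t')-F_\psi(t)|\le\varepsilon'(t'-t)+K(\varepsilon')\operatorname{tr}\tilde M(t')$$

for $t'>t$ close to $t$, where $\tilde M$ is the Schur complement of $M$. The nonnegative function $\operatorname{tr}\tilde M$ vanishes and is differentiable at the interior point $t$, so it is $o(t'-t)$. Hence all $F_\psi'(t)$ vanish, and $(*)$ is proved.

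*Step 3: a contradiction.* We show that any Lipschitz pair $(M,F)$ on $[t_0,t_1]$ with $M$ positive semidefinite and with property $(*)$ satisfies

$$F(t_0)-F(t_1)\le c_+\operatorname{tr}M(t_0)+c_-\operatorname{tr}M(t_1).\tag{3.7}$$

We use induction on the largest rank $r$ of $M$. The case $r=0$ is clear.

Let $I$ be a component of the relatively open set where the rank is $r$. On $I$ the projection $\Pi$ onto $\ker M$ is locally Lipschitz, and $M'\Pi=0$ by $(*)$. Differentiating $M\Pi=0$ gives $M\Pi'=0$. Hence $\Pi'=\Pi\Pi'\Pi=0$, and the kernel is constant on $I$. Consequently either $(M,F)$ is constant on $I$, or it moves on a line with a fixed direction $(\ell\ell^T,\phi(\ell))$, where $\ell$ is in the range of $M$. This proves (3.7) if $I=[t_0,t_1]$.

Otherwise the rank drops at an end of $I$, so the second alternative holds. The semidefinite matrices on the line form a half-line, and the rank drops only at its vertex. There are three cases.

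- If the rank drops at both ends of $I$, then $(M,F)$ has the same value at both. We replace $(M,F)$ by this value on $I$. Doing so for all such components preserves the Lipschitz property and $(*)$.
- If $I=[t_0,t)$, then $F(t_0)-F(t)\le c_+(\operatorname{tr}M(t_0)-\operatorname{tr}M(t))$.
- If $I=(t,t_1]$, then $F(t)-F(t_1)\le c_-(\operatorname{tr}M(t_1)-\operatorname{tr}M(t))$.

Delete the components of the last two kinds. On the remaining interval the rank is less than $r$, and addition of the inequalities gives (3.7). This contradicts (3.6) and proves the claim.

*Step 4: general paths.* Let $\tau(t)=\operatorname{tr}M(t)$. Then $\int|\tau'|\le K_0(\int|\mu|+\varrho)$, where $K_0$ depends only on $V$ and $\mathcal X$. Let $\nu(\lambda)$ be the number of solutions of $\tau(t)=\lambda$. Banach's formula for the total variation gives

$$\int_1^\Theta\sum_{j\in\mathbb Z}\theta\Theta^j\nu(\theta\Theta^j)\frac{d\theta}{\theta}=\int_0^\infty\nu(\lambda)\,d\lambda=\int|\tau'|.$$

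So for some $\theta$, the values of $\tau$ at all points with $\tau(t)\in\theta\Theta^{\mathbb Z}$ have sum at most $\int|\tau'|/\ln\Theta$.

Cut the set $\{\tau>0\}$ at these points. On each resulting interval we have $\lambda\le\tau\le\Theta\lambda$ for some $\lambda$. If $\int|\mu|>2\Theta^2\lambda$ on such an interval, cut it further into pieces with $\Theta^2\lambda\le\int|\mu|\le2\Theta^2\lambda$. The values of $\tau$ at all new cuts have sum at most $\int|\mu|/\Theta$.

On $\{\tau=0\}$ we have $M'=0$ almost everywhere, so the integral of $|\mu|$ over this set is $O(\varrho)$. Summing (3.5) over the pieces gives (3.4), provided that

$$(c_++c_-+1)(K_0/\ln\Theta+1/\Theta)\le\varepsilon.\qquad∎$$

We apply the lemma to the quadratic function $(x-x_k)^TB_k(x-x_k)$. For a fixed point $x$, this is the reference energy of Xie [13].

**Lemma 3.4.** *As $N\to\infty$,*

$$\sum_{k\le N}u_k^2/\delta_k\le(1+o(1))A_N.\tag{3.8}$$

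*Proof:* Let $T_k=[I,-x_k]\in\mathbb R^{n\times(n+1)}$, $z_k=(x_k,1)$ and $\ell_k=T_k^T\tilde g_k$. Let $\mathcal X$ be the set of limit points of $(z_k,\ell_k)$.

A pair in $\mathcal X$ represents a zero of the convex function $\Phi-f_\infty m$ together with its tangent affine function there. If this affine minorant vanishes at a second zero, it is also the tangent at that zero. Thus (3.3) holds.

Let $M$ be the polygonal path through

$$\ldots,\quad T_k^TB_kT_k,\quad T_k^T\hat B_kT_k=T_{k+1}^T\hat B_kT_{k+1},\quad T_{k+1}^TB_{k+1}T_{k+1},\quad\ldots,$$

with unit time for each segment. The equality holds because $\hat B_ks_k=0$. The path starts at a large fixed index and ends at $T_N^T\hat B_NT_N$.

On the first segment displayed, $Mz_k=0$ and $M'=\mu\ell_k\ell_k^T$ with $\mu=-u_k^2/\delta_k$. On the second, $Mz_{k+1}=0$, and (3.2) gives

$$M'=\mu\ell_{k+1}\ell_{k+1}^T+O(\sqrt\mu+1),\qquad\mu=\beta_k(u_{k+1}-u_k)^2/\Delta_k.$$

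Replace each $(z_k,\ell_k)$ by a nearest pair in $\mathcal X$. The change tends to zero with $k$, so for any given $\omega$ we have an $\omega$-path if the starting index is large. By Lemma 3.2,

$$\int|\mu|=O(A_N),\qquad\varrho=o(A_N)+O(\sqrt{NA_N}+N)=o(A_N).$$

Now apply Lemma 3.3 with $\phi=1$, for which $c_-=0$, and with arbitrary $\varepsilon$. ∎

**Theorem 3.5.** *Let the Basic Assumption hold. Let $\{x_k\}$ be generated by (2.1) and (2.2), with arbitrary $\alpha_k\in[\rho_1,\rho_2]$ and with exact or strong Wolfe line searches. If the distortion (1.2) satisfies $\gamma\le\gamma^*(R)$, with $R$ given by (2.5), then $f_k\to\min f$ and $g_k\to0$.*

*Proof:* It suffices to refute (3.1). If (3.1) holds, Lemma 3.2 shows that $b\ne0$. The compact set $\{f\le f_1\}$ lies in the interior of $\mathcal L$, so its distortion is strictly smaller. After starting at $x_1$ and multiplying $m$ by a constant, we may therefore assume that

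$$1\le u_k\le\gamma<\gamma^*(R).$$

Multiplying (2.7) by $b$ on both sides and summing, we get

$$\sum_{k<N}\delta_{k+1}(\eta_{k+1}-\eta_k)^2\le K+D_N.$$

Since $D_N\ge cA_N\to\infty$, the Cauchy–Schwarz inequality and (3.8) give

$$V_N:=\sum_{k<N}u_{k+1}|\eta_{k+1}-\eta_k|\le(1+o(1))\sqrt{A_ND_N}.\tag{3.9}$$

We now derive an opposite estimate. For $\bar u\in[1,\gamma]$ let

$$\theta(u)=R^{-1/2}u^2/\bar u^2\quad(u<\bar u),\qquad\theta(u)=R^{1/2}u^2/\bar u^2\quad(u\ge\bar u).$$

On $(1,\gamma)$ we have $\theta\ge1$ if $\bar u=1$, and $\theta\le1$ if $\bar u=\gamma$. So we can choose $\bar u$ with $\int_1^\gamma\theta=\int_1^\gamma1/\theta$. By (1.3) and Lemma 2.2,

$$\Lambda:=\frac1{1+\gamma}\int_1^\gamma\Big(\theta+\frac1\theta\Big)du\le\frac{2\sqrt{J(\gamma,R)}}{1+\gamma}<2.$$

Put $\Psi(u)=-\Lambda+\int_1^u(\theta+1/\theta)$. Then $\Psi(1)=-\Lambda$, $\Psi(\gamma)=\Lambda\gamma$ and $\Psi'\ge2>\Lambda$. Hence

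$$|\Psi(u)|\le\Lambda u\qquad(1\le u\le\gamma).\tag{3.10}$$

Let $\kappa=1/(\sqrt R\,\beta\bar u^2)$ and $\Psi_k=\Psi(u_k)$. Since $\beta\le\beta_k\le R\beta$, we have $\kappa\beta_ku^2+1/(\kappa\beta_ku^2)\le\Psi'(u)$. Also $u_ku_{k+1}$ is at most the mean of $u^2$ between $u_k$ and $u_{k+1}$. Therefore

$$
\begin{aligned}
2\sqrt{A_ND_N}&\le\kappa A_N+D_N/\kappa\\
&=\sum_{k<N}|\eta_k|\Big(\kappa\beta_ku_ku_{k+1}|u_{k+1}-u_k|+\frac{|m_{k+1}-m_k|}{\kappa\beta_k}\Big)\\
&\le\sum_{k<N}|\eta_k|\,|\Psi_{k+1}-\Psi_k|=:W_N.
\end{aligned}\tag{3.11}
$$

The numbers $\eta_k$ and $\Psi_{k+1}-\Psi_k$ have opposite signs, so summation by parts gives

$$W_N=\eta_0\Psi_0+\sum_{k<N-1}(\eta_{k+1}-\eta_k)\Psi_{k+1}-\eta_{N-1}\Psi_N.$$

If $\eta_{N-1}\eta_N\le0$, then $|\eta_{N-1}|\le|\eta_N-\eta_{N-1}|$, and (3.10) yields

$$W_N\le K+\Lambda V_N.\tag{3.12}$$

If this happens for only finitely many $N$, then $u_k$ is eventually monotone, and a tail of $\sum|\Psi_{k+1}-\Psi_k|$ is at most $\Lambda$. Since $|\eta_k|\le|\eta_0|+V_N$ for $k<N$, we again get (3.12).

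Thus (3.12) holds for infinitely many $N$. As $\Lambda<2$ and $A_ND_N\to\infty$, this contradicts (3.9) and (3.11). ∎

## 4. Sharpness of the Bound

Let $0<\rho_1\le1\le\rho_2\le2$ and $\gamma_0>\gamma^*(\rho_2/\rho_1)$. We construct a failing run with distortion less than $\gamma_0$. We first choose scalar sequences, then realize them by vectors, and finally interpolate a function. Each gradient difference will be reused in a new gradient after a long delay. This device adapts the relation $g_{k+n}\parallel y_k$ used by Mascarenhas [7].

**The scalars.** Fix $\gamma_1$ with $\gamma^*(\rho_2/\rho_1)<\gamma_1<\min\{\gamma_0,6\}$. For an integer $L\ge1$ put

$$u_k=1+k(\gamma_1-1)/L,\qquad m_k=1/u_k\qquad(0\le k\le L).$$

We have $J(\gamma_1,\rho_2/\rho_1)>(1+\gamma_1)^2$. Approximating the integrals by sums, we find $L$ and $\alpha_0,\ldots,\alpha_{L-1}\in[\rho_1,\rho_2]$, all less than 2, such that

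$$S_1=\sum_{k<L}\alpha_ku_ku_{k+1}(u_{k+1}-u_k),\qquad S_2=\sum_{k<L}\frac{m_k-m_{k+1}}{\alpha_k}$$

satisfy $S_1S_2>(1+\gamma_1)^2$. Choose $\kappa>0$ with $S_1>(1+\gamma_1)/\kappa$ and $S_2>\kappa(1+\gamma_1)$.

The following data have period $P=2L+1$ and depend on a large number $\Omega$. Put $u_k=m_k=1$ for $L<k<P$.

- The steps $0\le k<L$ are *short*. For them $\bar\Delta_k=m_k-m_{k+1}$ and $\theta_k=\alpha_k/2$.
- The steps $L\le k<P$ are *long*. For them $\bar\Delta_k=\Omega^3$ and $\theta_k=1/10$. We set $\alpha_k=1/5$ if $\rho_1\le1/5$, and $\alpha_k=1$ otherwise.
- We set $\bar\delta_k=\kappa u_k$ for $k=0,L$, and $\bar\delta_k=\Omega$ for the other $k$.

Thus (2.4) produces these $\alpha_k$ if $f_k-f_{k+1}=\theta_k\Delta_k$. Let $\bar\eta_k=(m_{k+1}-m_k)/\bar\Delta_k\in[-1,1]$ and

$$Q_1=\sum_{k<P}\Big(\frac{\alpha_k(u_{k+1}-u_k)^2}{\bar\Delta_k}-\frac{u_{k+1}^2}{\bar\delta_{k+1}}\Big),\qquad Q_2=\sum_{k<P}\Big(\frac{\bar\Delta_k\bar\eta_k^2}{\alpha_k}-\bar\delta_{k+1}(\bar\eta_{k+1}-\bar\eta_k)^2\Big).$$

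As $\Omega\to\infty$, these sums tend to $S_1-(1+\gamma_1)/\kappa$ and $S_2-\kappa(1+\gamma_1)$. Fix $\Omega\ge\max\{6,6\kappa\}$ so large that $Q_1,Q_2>0$ and that $\bar\chi_k=(\Omega\alpha_k/\bar\Delta_k)^{1/2}$ satisfies

$$16\bar\chi_k\le\Omega^{3/4}\ \text{ for short steps},\qquad16\bar\chi_k\le\Omega^{-3/4}\ \text{ for long steps}.\tag{4.1}$$

Decreasing $\bar\delta_{L+1}$ lowers $Q_1$ continuously and does not lower $Q_2$. In this way we arrange that

$$0<Q_1\le\rho_1Q_2/(4\Omega).\tag{4.2}$$

Let $\varepsilon>0$ be sufficiently small and $q=1-\varepsilon$. Choose $N\equiv L\pmod P$ with $q^{N/2}\le\varepsilon^3$, and put $n=N+3$. Unless stated otherwise, constants below are independent of $\varepsilon$, $N$ and the indices. Set

$$\Delta_k=q^k\bar\Delta_k,\qquad\delta_k=q^k\bar\delta_k,\qquad\eta_k=q^{-k}\bar\eta_k.$$

The recurrences

$$
\begin{aligned}
E_{k+1}&=E_k+\alpha_k(u_{k+1}-u_k)^2/\Delta_k-u_{k+1}^2/\delta_{k+1},\\
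\Gamma_{k+1}&=\Gamma_k+\Delta_k\eta_k^2/\alpha_k-\delta_{k+1}(\eta_{k+1}-\eta_k)^2
\end{aligned}\tag{4.3}
$$

have unique solutions for which $q^kE_k$ and $q^k\Gamma_k$ have period $P$. Summation over a period shows that

$$q^kE_k=\frac{Q_1}{P\varepsilon}+O(1),\qquad q^k\Gamma_k=\frac{Q_2}{P\varepsilon}+O(1).\tag{4.4}$$

In particular $E_k':=E_k-u_k^2\eta_k^2/\Gamma_k=(1+O(\varepsilon^2))E_k$ is positive.

**The vectors.** We construct fixed vectors $b,e\in\mathbb R^n$ with $e^Tb=0$, and sequences $g_k,H_k$, such that

$$g_k^TH_kg_k=\delta_k,\quad e^Tg_k=u_k,\quad b^Td_k=\eta_k,\quad e^T\hat B_ke=E_k,\quad b^T\hat H_kb=\Gamma_k.\tag{4.5}$$

Given (4.5), define

$$r_k=b+\eta_kg_k,\qquad t_k=(\hat B_ke-u_k\eta_kr_k/\Gamma_k)/E_k',\qquad p_k=g_k-u_kt_k.$$

In the inner product defined by $H_k$, the vectors $g_k,r_k,t_k$ are orthogonal, with squared lengths $\delta_k,\Gamma_k,1/E_k'$. They span the same space as $g_k,b,B_ke$, and $e^Tt_k=1$. We also maintain an $H_k$-orthonormal basis $w_{k-N},\ldots,w_{k-1}$ of their orthogonal complement.

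To start, take $x_0=0$, $H_0=I$ and orthogonal vectors $g_0,r_0,t_0,w_{-N},\ldots,w_{-1}$ of these lengths. Put

$$b=r_0-\eta_0g_0,\qquad e=u_0g_0/\delta_0+u_0\eta_0r_0/\Gamma_0+E_0't_0.$$

Then $e^Tb=0$, and (4.5) holds for $k=0$.

At step $k$ put $x_{k+1}=x_k+\Delta_kd_k$ and

$$g_{k+1}=\omega_kw_{k-N}+(u_{k+1}-\nu_k\eta_ku_k)t_k+\nu_kr_k,\qquad\nu_k=-\frac{\delta_{k+1}(\eta_{k+1}-\eta_k)}{\Gamma_k}.\tag{4.6}$$

Here $\omega_k>0$ is chosen so that $g_{k+1}^TH_kg_{k+1}=\delta_{k+1}$. By (4.4) this is possible, with $\omega_k^2=(1+O(\varepsilon))\delta_{k+1}$. Then $g_{k+1}^Ts_k=0$, and we define $H_{k+1}$ by (2.2). Lemma 2.1 and (4.3) show that (4.5) holds for $k+1$.

For $k-N<i<k$, the vector $w_i$ is $H_k$-orthogonal to $g_k$ and $g_{k+1}$, so $H_{k+1}w_i=H_kw_i$. In the new inner product these vectors are therefore orthonormal, and orthogonal to $g_{k+1}$, $b$, $B_{k+1}e$ and $y_k$. Since $H_{k+1}y_k=s_k/\alpha_k$, the orthogonal decomposition of $y_k$ is

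$$y_k=v_k+(u_{k+1}-u_k-\mu_k\eta_{k+1}u_{k+1})t_{k+1}+\mu_kr_{k+1},\qquad\mu_k=\frac{m_{k+1}-m_k}{\alpha_k\Gamma_{k+1}}.\tag{4.7}$$

The remainder $v_k$ is orthogonal to $g_{k+1},r_{k+1},t_{k+1}$ and to those $w_i$. Its squared length is $(1+O(\varepsilon))\Delta_k/\alpha_k$. We normalize it to obtain $w_k$, and the step is complete.

With $m(x)=1+b^Tx$ we have $m(x_k)=m_k$. The construction also gives

$$w_i^Td_j=0\qquad(i<j\le i+N).\tag{4.8}$$

**Lemma 4.1.** *With scalar coefficients $O(\cdot)$, we have*

$$p_k=\pi_kp_{k+1}-(1+O(\varepsilon))v_k+O(\varepsilon)q^kb,\tag{4.9}$$

$$t_k=t_{k+1}+\xi_kp_{k+1}+O(\varepsilon)v_k+O(\varepsilon^2)q^kb,\tag{4.10}$$

$$p_{k+1}=(1+O(\varepsilon))\omega_kw_{k-N}+O(\varepsilon)p_k+O(\varepsilon)q^kb,\tag{4.11}$$

*where $0\le1-\pi_k\le7\xi_k=O(\varepsilon)$. For $k\ge N$ the first term on the right of (4.11) equals $\chi_kq^{N/2}v_{k-N}$, with $c\le\chi_k\le(1+O(\varepsilon))\bar\chi_{k-N}$.*

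*Proof:* Let $\tau_k=t_{k+1}-t_k$ and $b_k=b+\eta_kp_k$. Then $\hat B_ke=E_kt_k+u_k\eta_kb_k/\Gamma_k$. Equations (4.6), (4.7), and (2.6) multiplied by $e$, become

$$p_{k+1}+u_{k+1}\tau_k=\omega_kw_{k-N}+\nu_kb_k,$$

$$p_{k+1}-p_k+u_k\tau_k=v_k+\mu_kb_{k+1},$$

$$E_k\tau_k=-\frac{u_{k+1}}{\delta_{k+1}}p_{k+1}+\frac{\alpha_k(u_{k+1}-u_k)}{\Delta_k}(v_k+\mu_kb_{k+1})+\frac{u_k\eta_k}{\Gamma_k}b_k-\frac{u_{k+1}\eta_{k+1}}{\Gamma_{k+1}}b_{k+1}.$$

The numbers $\mu_k,\nu_k,1/E_k,1/\Gamma_k$ are all $O(\varepsilon q^k)$. Solving the last two equations for $p_k$ and $\tau_k$ gives (4.9) and (4.10), with

$$\xi_k=\frac{u_{k+1}}{\delta_{k+1}E_k}+O(\varepsilon^2),\qquad1-\pi_k=u_k\xi_k+\mu_k\eta_{k+1}+O(\varepsilon^2).$$

By (4.2) and (4.4), $\xi_k\ge c\varepsilon$ and $|\mu_k\eta_{k+1}|\le\xi_k/3$. Since $1\le u_k<6$, the bounds on $1-\pi_k$ follow. Elimination of $v_k$ from (4.9) and (4.10) gives

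$$t_{k+1}-t_k=O(\varepsilon)p_k+O(\varepsilon)p_{k+1}+O(\varepsilon^2)q^kb.\tag{4.12}$$

The first of the three equations now yields (4.11). The assertion about $\chi_k$ follows from the value of $\omega_k$, the length of $v_{k-N}$, and $\bar\delta_{k+1}\le\Omega$. ∎

Put $\vartheta=2^{-1/(N+1)}$, so that $q^{1/2}\le\vartheta<1$.

**Lemma 4.2.** *For all $k>j$ we have $|g_k^Td_j|\le K\varepsilon$. Moreover $t_k$ has a limit $t$, and $\|m_kg_k-t\|\le K'q^{k/2}\vartheta^k$, where $K'$ may depend on $\varepsilon$ and $N$.*

*Proof:* Fix $j$ and a vector $d$, and let $z_k=q^{-(k-j)/2}|p_k^Td|$. Suppose that $q^j|b^Td|\le1$ and that $z_k\le1$ for $j\le k\le j+N$. We first prove

$$z_k\le2\zeta_k\vartheta^{k-j}\qquad(k\ge j),\tag{4.13}$$

where $\zeta_k=1$ if $k\bmod P\le L$, and $\zeta_k=\Omega^{3/4}$ otherwise. This is clear for $k\le j+N$. For $k\ge j+N$, (4.9) and (4.11) give

$$z_{k+1}\le2\bar\chi_{k-N}(z_{k+1-N}+z_{k-N})+K\varepsilon\big(z_k+q^{(k-N-j)/2}\big).$$

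By induction, the right side is at most

$$2\vartheta^{k+1-j}\big[4\bar\chi_{k-N}(\zeta_{k+1-N}+\zeta_{k-N})+K\varepsilon\big].$$

If step $k-N$ is long, the bracket is at most 1 by (4.1). If it is short, then $\zeta_{k+1-N}=\zeta_{k-N}=1$, and the bracket is at most $\Omega^{3/4}$. In that case $\zeta_{k+1}=\Omega^{3/4}$, because $N\equiv L\pmod P$. This proves (4.13).

Taking $j=0$ and small multiples of the coordinate vectors, we get $\|p_k\|\le K'q^{k/2}\vartheta^k$. The second assertion follows from (4.12) and $m_kg_k=m_kp_k+t_k$.

Now take $d=d_j$. We have $p_j^Td_j=-1$, $t_j^Td_j=0$ and $q^j|b^Td_j|\le1$. By (4.8) and (4.11),

$$|p_k^Td_j|\le K\varepsilon q^{k-j}\qquad(j<k\le j+N).$$

So (4.13) applies, and

$$\sum_{k>j+N}|p_k^Td_j|\le Kq^{N/2}/\varepsilon\le K\varepsilon^2.$$

Hence $\sum_{k\ge j}|p_k^Td_j|\le K$. Summing (4.12) gives $|t_k^Td_j|\le K\varepsilon$, and the first assertion follows. ∎

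Define

$$f_k=\sum_{i\ge k}\theta_i\Delta_i,\qquad\varphi_k(x)=f_km(x)+m_kg_k^T(x-x_k).$$

**Lemma 4.3.** *The sequence $\{x_k\}$ is bounded, and*

$$\varphi_j(x_j)-\varphi_k(x_j)\ge c\,q^{\min\{j,k\}}\qquad(j\ne k).\tag{4.14}$$

*Proof:* The left side of (4.14) equals

$$m_kg_k^T(x_k-x_j)-(f_k-f_j)m_j.$$

For $k\le j$ write $F_{kj}=\Delta_k+\cdots+\Delta_{j-1}$. If $k>j$, then $|g_k^T(x_k-x_j)|\le K\varepsilon F_{jk}$ by Lemma 4.2, while $f_j-f_k\ge cF_{jk}$. This proves (4.14) for $k>j$.

Now fix $j$, and for $k\le j$ put $X_k=p_k^T(x_k-x_j)$ and $Y_k=t_k^T(x_k-x_j)$. Thus $X_j=Y_j=0$. We show by descending induction on $k<j$ that

$$X_k=\pi_kX_{k+1}+(1+O(\varepsilon))\Delta_k,\qquad Y_k=Y_{k+1}+\xi_kX_{k+1}+O(\varepsilon)\Delta_k,\tag{4.15}$$

and hence that $0\le X_k\le2F_{kj}\le Kq^k/\varepsilon$.

Multiply (4.9) and (4.10) by $x_{k+1}-x_j$, and use $p_k^Ts_k=-\Delta_k$, $t_k^Ts_k=0$ and $|b^T(x_{k+1}-x_j)|\le1$. This gives (4.15), provided that

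$$Z:=v_k^T(x_{k+1}-x_j)\quad\text{satisfies}\quad|Z|\le\varepsilon q^k.$$

Let $i=k+N$. By (4.8), $Z=0$ if $j\le i+1$, and otherwise $Z=v_k^T(x_{i+1}-x_j)$. In the latter case (4.11) and the induction hypothesis give

$$q^{N/2}|Z|\le K(X_{i+1}+X_i+q^i)\le Kq^i/\varepsilon.$$

So $|Z|\le K\varepsilon^2q^k$, and the induction is complete.

In particular $X_0,\ldots,X_N$ and $Y_0$ remain bounded as $j\to\infty$, and so does $b^Tx_j$. By (4.11), the vectors $p_0,\ldots,p_N,t_0,b$ span $\mathbb R^n$. Hence $\{x_j\}$ is bounded.

Since $1-\pi_k\le7\xi_k$, (4.15) implies

$$Y_k+X_k/7\ge Y_{k+1}+X_{k+1}/7+\Delta_k/8.$$

As $m_k>1/7$, we obtain

$$m_kg_k^T(x_k-x_j)=m_kX_k+Y_k\ge F_{kj}/8.$$

Suppose that one of the steps $k,\ldots,j-1$ is long. Each block of short steps among them is adjacent to a long one among them, and distinct blocks are adjacent to distinct long steps. So the short steps contribute at most $2\Omega^{-3}F_{kj}$ to $F_{kj}$. Then $f_k-f_j\le F_{kj}/9$, and (4.14) follows from $m_j\le1$.

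If all these steps are short, then $j-k\le L$ and $m_j\le m_k$. Now (4.15) gives $m_kX_k+Y_k=(m_k+O(\varepsilon))F_{kj}$, and (4.14) follows from $\max\theta_i<1$. ∎

**Theorem 4.4.** *Let $0<\rho_1\le1\le\rho_2\le2$ and $\gamma_0>\gamma^*(\rho_2/\rho_1)$. There are a dimension $n$, a function $f$ of the form (1.1) and a point $x_0$ which satisfy the Basic Assumption with $\gamma<\gamma_0$ and have the following property. The iteration (2.1), (2.2), (2.4) with $H_0=I$ and exact line searches is uniquely defined, and*

$$\inf_k\|g_k\|>0,\qquad\lim f_k>\min f.$$

*Its steps also satisfy (2.3) whenever $c_1\le\min\{\rho_1/2,1/10\}$.*

*Proof:* Fix $\varepsilon$ and $N$. Constants may now depend on them. Add to $\varphi_k$ the term

$$c'q^k\big(\sqrt{1+\|x-x_k\|^2}-1\big),$$

with $c'>0$ so small that (4.14) persists with some $c>0$. Then $\varphi_k$ is strictly convex, and its value and gradient at $x_k$ are unchanged. By Lemma 4.2, uniformly on $\mathbb R^n$,

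$$\|\varphi_k'-t\|\le Kq^{k/2}\vartheta^k,\qquad\|\varphi_k''\|\le Kq^k.\tag{4.16}$$

We form a smooth maximum of the $\varphi_k$. Let $\psi$ be smooth and convex, with $\psi(\tau)=\max\{\tau,0\}$ for $|\tau|\ge1$. Let $\epsilon_k=c\varepsilon q^k/2$, with $c$ from (4.14). For each $i$ define

$$\Phi_i^i=\varphi_i,\qquad\Phi_k^i=\Phi_{k+1}^i+\epsilon_k\psi\big((\varphi_k-\Phi_{k+1}^i)/\epsilon_k\big)\quad(k<i).$$

These functions are convex, and $\Phi_k^i$ exceeds $\max\{\varphi_k,\Phi_{k+1}^i\}$ by an amount in $[0,\epsilon_k]$. Its gradient is a convex combination of $\varphi_k',\ldots,\varphi_i'$. With $v=\varphi_k'-(\Phi_{k+1}^i)'$ we have

$$(\Phi_k^i)''=(1-\psi')(\Phi_{k+1}^i)''+\psi'\varphi_k''+\psi''vv^T/\epsilon_k.\tag{4.17}$$

By (4.16) the last two terms are $O(\vartheta^{2k})$, so all Hessians are uniformly bounded. Along a diagonal subsequence, $\Phi_k^i\to\Phi_k$ locally in $C^1$ for every $k$.

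Iterating (4.17) expresses $(\Phi_0^i)''$ as a sum whose $k$th term is $O(\vartheta^{2k})$ and converges locally uniformly. Hence $\Phi_0$ is convex and of class $C^2$.

By (4.14),

$$\Phi_{j+1}(x_j)<\varphi_j(x_j)-\epsilon_j,\qquad\varphi_k(x_j)<\varphi_j(x_j)-\epsilon_k\quad(k<j).$$

Therefore $\Phi_0=\varphi_j$ near $x_j$.

Choose $r>\sup\|x_k\|$, write $\tau_+=\max\{\tau,0\}$, and put

$$\Phi=\Phi_0+K_1\big[(\|x\|^2-r^2)_+^3+(m-1)_+^3+(1/\gamma_1-m)_+^3\big].$$

This convex $C^2$ function has the same values and gradients as $\Phi_0$ at the iterates. For large $K_1$ the set $\{\Phi\le f_0m\}$ is compact, and on it $m$ lies in an arbitrarily small neighborhood of $[1/\gamma_1,1]$. Thus $f=\Phi/m$ on $D=\{m>0\}$ satisfies the Basic Assumption with $\gamma<\gamma_0$. Also $f(x_k)=f_k$ and $f'(x_k)=g_k$.

On the $k$th search line, the convex function $\Phi-f_{k+1}m$ vanishes with its derivative at $x_{k+1}$, and it is strictly convex near that point. So $x_{k+1}$ is the only minimizer of $f$ on the line. Since $f_k-f_{k+1}=\theta_k\Delta_k$, rule (2.4) gives the prescribed $\alpha_k$, and (2.3) holds as stated.

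The iteration therefore generates the constructed sequence. Finally $e^Tg_k=u_k\ge1$, so no limit point is stationary. ∎

**Remark 4.1.** If $\rho_2>2$, the example for the region $[\rho_1,2]$ is also a run for $[\rho_1,\rho_2]$. For exact line searches the largest admissible distortion then lies between $\gamma^*(\rho_2/\rho_1)$ and $\gamma^*(2/\rho_1)$.

## 5. Numerical Values

Table 1 gives the bound for exact line searches, rounded to one decimal, for the BFGS method and the seven regions tested in [11].

**Table 1**

| $[\rho_1,\rho_2]$ | $\gamma^*(\rho_2/\rho_1)$ | Proved sharp |
|---|---|---|
| $[1,1]$ (BFGS) | 5.3 | yes |
| $[0.7,1.3]$ | 4.1 | yes |
| $[0.5,1.5]$ | 3.4 | yes |
| $[0.5,2]$ | 3.1 | yes |
| $[0.3,1.7]$ | 2.7 | yes |
| $[0.1,1.9]$ | 1.9 | yes |
| $[0.1,10]$ | 1.4 | no |
| $[0.05,20]$ | 1.2 | no |

## 6. Final Remarks

Theorems 3.5 and 4.4 give one criterion for the choice of the region. With exact line searches, every region other than $[1,1]$ tolerates strictly less collinear scaling in the worst case than the BFGS method does, although the factor $\alpha_k$ comes from a conic model. This concerns guaranteed convergence and does not contradict the savings observed in [11].

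By Dixon's theorem [6], all members of the convex Broyden family generate the same points under exact line searches with the same choice of minimizers. Hence $1+\sqrt3+\sqrt{3+2\sqrt3}$ is the sharp bound for the whole family with such searches, including the DFP method.

Some questions remain open. We have not shown that the bound is sharp for inexact searches or for $\rho_2>2$. A search that enforces only sufficient decrease is not covered, since on the class (1.1) it does not ensure $s_k^Ty_k>0$. Finally, the dimension in Theorem 4.4 is large. In two variables, Powell's theorem [9] gives convergence of the BFGS method for every distortion when the first minimizer on each line is taken. We do not know the sharp bound in a fixed dimension $n\ge3$.
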